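# Minimizing Convergence Error in Undirected Multi-Agent Systems: Greedy Leader Selection Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a leader-follower consensus system, the error of the followers at a given time depends on which agents lead. Clark, Alomair, Bushnell and Poovendran bounded the $p$-th power of the $\ell^p$ error by a supermodular function of the leader set. Greedy selection of $k$ leaders therefore obtains a fraction $1-1/e$ of the best possible reduction in this bound. We prove that on static networks with symmetric weights the same algorithm obtains a fraction at least $1-1/e+cp^{-64}$, for every such network, every $k$, every time and every $1\le p<\infty$. The constant $c>0$ is absolute but very small. The proof combines a splitting identity for reversible random walks with analytic continuation in time. We also show that the surplus over $1-1/e$ must decay polynomially in $p$, and that the greedy algorithm has no worst-case surplus on directed networks. On switching undirected networks, no polynomial-time algorithm has a constant surplus unless P = NP.

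## I. Introduction

In a leader-follower multi-agent system, a few leaders hold their states fixed while the followers average the states of their neighbors. The followers approach the convex hull of the leader states, and their distance from it at a finite time is the convergence error. A designer who can afford $k$ leaders would like this error to be small.

Clark, Alomair, Bushnell and Poovendran [1] introduced an upper bound $\hat f_t(S)$ on the $p$-th power of the $\ell^p$ error at time $t$ under leader set $S$. Their main theorem says that $\hat f_t$ is supermodular. By [2], the greedy set $S'$ and an optimal set $S^*$ of $k$ leaders then satisfy

$$\hat f_t(S')\le\Big(1-\frac1e\Big)\hat f_t(S^*)+\frac1e\,\hat f_t(\emptyset).\tag{1}$$

The factor $1-1/e$ is still the one reported for this problem in the recent survey [3]. It cannot be improved using supermodularity alone, since maximum coverage is NP-hard to approximate more closely [4].

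In this paper, we show that $1-1/e$ is not the true guarantee when the weights are symmetric and constant in time. Our contributions are the following.

- For static undirected networks, we prove an inequality that limits how the random walks hitting one set of nodes can overlap with those hitting another (Theorem 1).
- For static undirected networks, we prove that the greedy algorithm satisfies (1) with $1/e$ replaced by $1/e-\epsilon_p$, where $\epsilon_p=cp^{-64}$ does not depend on the network, on $k$ or on $t$ (Theorem 2). No surplus of order larger than $p^{-1/4}$ is possible for this algorithm (Proposition 1).
- For the same networks, we improve the constant in the form of the guarantee printed in [1], where the worst single leader replaces the empty set. This uses the greedy algorithm when $k$ exceeds a constant depending on $p$, and exhaustive search otherwise (Theorem 3).
- We show that both assumptions are needed. The greedy ratio is exactly $1-1/e$ on static directed networks (Theorem 4), and this ratio is NP-hard to beat on switching undirected networks (Theorem 5).

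Our proof gives $c=2^{-480}$, which we have not tried to optimize. The result thus determines whether $1-1/e$ can be beaten on static undirected networks, but it does not give a numerically useful margin.

Section II reviews related work, and Section III describes the model. Section IV treats static undirected networks. Section V treats directed and time-varying networks. Section VI concludes.

## II. Related Work

We first discuss selection problems for random walks, and then improvements of the greedy bound in other network models.

For $p=1$, minimizing $\hat f_t$ means maximizing the expected number of walks that hit $S$ by time $t$. This is a continuous-time form of random-walk domination [5]. Expected hitting times of sets are minimized greedily in [6] and [7], and the guarantee in [7] is $1-\frac{k}{k-1}\frac1e$. Better bounds that depend on the instance follow from curvature [8] or from the rank function of [9]. We know of no earlier worst-case guarantee above $1-1/e$ for $\hat f_t$ by a margin independent of the network, $k$ and $t$.

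The closest result is due to Khanna and Lucier [10]. They proved that greedy influence maximization beats $1-1/e$ by an unspecified constant in the independent cascade model on undirected graphs. We borrow their overall plan, which is to describe a nearly tight greedy run and then contradict that description using symmetry. Their contradiction comes from bond percolation, whereas our objective involves a walk with a deadline and a nonlinear function of its hitting probabilities. Symmetry does not always help. In the undirected linear threshold model, the worst-case greedy surplus tends to zero as $k$ grows [11].

The spectral representation of hitting times that we use is classical [12], as is the two-constants theorem [13].

## III. System Model and Preliminaries

This section defines the dynamics, the error bound and the greedy algorithm.

### A. System Model

The nodes are $V=\{1,\dots,n\}$, and the weights $W_{ij}\ge0$ define a strongly connected graph. Nodes in the leader set $S$ keep constant states. Each other node follows $\dot x_i=\sum_jW_{ij}(x_j-x_i)$. The network is *undirected* if $W=W^T$. Let $L$ be the Laplacian of the network without leaders, and let $L_S$ be $L$ with the rows and columns of $S$ deleted.

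Let $X$ be the walk that jumps from $i$ to $j$ at rate $W_{ij}$. We write $P_i$ for its law when started at $i$, and $\tau_S$ for its hitting time of $S$. Paths that differ only at jump times are identified.

For an undirected network, let $\mu$ be $n$ times the law of the stationary walk indexed by all real times. Then $\mu(X_s=i)=1$. Given $X_s=i$, the future and the reversed past are independent walks from $i$. Define the coverage

$$C_s(S)=\mu(X\text{ visits }S\text{ during }[0,s])=n-\mathbf 1^Te^{-sL_S}\mathbf 1 .$$

Diagonalizing $L_S$ gives

$$C_s(S)=|S|+\sum_lw_l(1-e^{-\lambda_ls}),\qquad w_l,\lambda_l\ge0,\quad\sum_lw_l=n-|S|.\tag{2}$$

Since $\frac12(1-e^{-\lambda})\le\frac{\lambda}{1+\lambda}\le1-e^{-\lambda}$, it follows that

$$\tfrac12C_T(S)\le\int_0^\infty e^{-s}C_{sT}(S)\,ds\le C_T(S).\tag{3}$$

### B. Definition of Convergence Error

Fix $t>0$ and $1\le p<\infty$. The convergence error $f_t(S)$ is the $\ell^p$ norm of the distances from the states $x_i(t)$ to the convex hull of the leader states. Put

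$$h_i(S)=P_i(\tau_S>t),\qquad g_{ij}(S)=P_i(X_t=j,\ \tau_S>t).$$

The bound of [1] is

$$\hat f_t(S)=\sum_{i\in V}\Big[h_i(S)^p+\sum_{j\in V}g_{ij}(S)^p\Big].$$

It satisfies $f_t(S)\le\|\mathbf x(0)\|_q\,\hat f_t(S)^{1/p}$, where $1/p+1/q=1$ [1, Thm. 1].

### C. Supermodular Functions

Define the gain $G(S)=\hat f_t(\emptyset)-\hat f_t(S)$, and write $G(R\mid S)=G(R\cup S)-G(S)$. Each term $h_i^p$ and $g_{ij}^p$ is nonincreasing and supermodular [1, Thm. 3 and its proof]. Hence $G$ is nondecreasing, and $G(v\mid S)$ is nonincreasing in $S$.

The function $(\sum_jy_j)^p-\sum_jy_j^p$ is nondecreasing in each $y_j\ge0$. The terms $g_{ij}^p$ therefore gain at most as much as the terms $h_i^p$. For undirected networks this gives

$$C_t(S)\le\sum_i\big(1-h_i(S)^p\big)\le G(S)\le2\sum_i\big(1-h_i(S)^p\big)\le2p\,C_t(S).\tag{4}$$

We analyze the following algorithm of [1], for $k\le n$. Ties are broken arbitrarily.

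> **Algorithm Select-$k$-leaders.** Set $S_0=\emptyset$. For $j=1,\dots,k$, choose $a_j\notin S_{j-1}$ maximizing $G(a_j\mid S_{j-1})$ and set $S_j=S_{j-1}\cup\{a_j\}$. Return $S_k$.

## IV. Leader Selection in Static Networks

Throughout this section the network is undirected. In Subsections A and B we rescale the weights so that $t=1$.

The argument has two parts. If the greedy bound is nearly tight, then walks rarely visit two optimal leaders, while the walks through a typical greedy leader are shared among many optimal leaders. Reversibility makes these two properties incompatible. Two walks leaving the same greedy leader can be joined into one walk that visits two optimal leaders.

### A. Random Walk-based Bound on Overlaps

In this subsection $a_1,\dots,a_m$ are arbitrary distinct nodes and $S_j=\{a_1,\dots,a_j\}$. Let $\mathcal F_j^T$ be the event that the path visits $a_j$ and avoids $S_{j-1}$ during $[0,T]$. For fixed $T$, these events partition the event of visiting $S_m$.

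Our first step is to write each of them as a mixture of pairs of independent walks. Given $j$ and $q>0$, let $X$ and $X'$ be independent walks from $a_j$. Let $\ell_s$ be the time that $X$ spends at $a_j$ during $[0,s]$, and put

$$Y_s=\mathbf 1\{\tau_{S_{j-1}}>s\}\,e^{-q\ell_s}.$$

Define $Y'_s$ from $X'$ in the same way. Let $X\oplus_sX'$ be the path equal to $X_{s-r}$ at times $r\le s$ and to $X'_{r-s}$ at times $r\ge s$.

**Lemma 1.** *For every event $\mathcal E$ and every $T>0$,*

$$\mu(\mathcal E\cap\mathcal F_j^T)=\int_0^\infty\!dq\int_0^T\!ds\ \mathbf E\big[Y_sY'_{T-s};\ X\oplus_sX'\in\mathcal E\big].$$

*Proof.* Let $\ell$ be the time that the path spends at $a_j$ during $[0,T]$. Almost everywhere, the path visits $a_j$ exactly when $\ell>0$, and

$$\mathbf 1\{\ell>0\}=\int_0^\infty\ell e^{-q\ell}dq=\int_0^\infty\!dq\int_0^T\!ds\ \mathbf 1\{X_s=a_j\}e^{-q\ell}.$$

Multiply by the indicator that the path lies in $\mathcal E$ and avoids $S_{j-1}$ during $[0,T]$. Then integrate against $\mu$, conditioning on $X_s=a_j$. ∎

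Joining two walks can produce a path that runs past the deadline. The next lemma returns from long time intervals to the unit interval. Fix $U\subseteq V$, and let

$$N=\mu(X\text{ visits at least two nodes of }U\text{ during }[0,1]).$$

**Lemma 2.** *Suppose $\Gamma>0$ and $C_1(U)\le\Gamma$. Partition $U$ into $U_1$ and $U_2$, and let $\Phi(s)=\mu(X\text{ visits both }U_1\text{ and }U_2\text{ during }[0,s])$. Then*

$$\Phi(5)\le72\,\Gamma\,(N/\Gamma)^{1/8}.$$

*Proof.* We have $\Phi(s)=C_s(U_1)+C_s(U_2)-C_s(U)$, so $\Phi$ extends to an entire function by (2). For $\operatorname{Re}z\ge0$ and $\lambda\ge0$,

$$|1-e^{-\lambda z}|\le\min\{2,\lambda|z|\}\le4|1+z|(1-e^{-\lambda}).$$

Hence $|\Phi(z)/(1+z)|\le12\Gamma$ on the right half-plane. On $[0,1]$ we have $0\le\Phi\le N\le\Gamma$.

The two-constants theorem [13, Sec. 4.3] says that a holomorphic function bounded by $B$ on a domain, and by $b\le B$ on a part of the boundary with harmonic measure $\omega$ at $z_0$, is bounded by $b^\omega B^{1-\omega}$ at $z_0$. We apply it on the right half-plane slit along $[0,1]$, with $z_0=5$.

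The map $w\mapsto\sqrt{1+w^2}$ takes the right half-plane onto this domain. It takes the segment $[-i,i]$ onto the slit, and $\sqrt{24}$ to $5$. Thus

$$\omega=\tfrac2\pi\arctan\tfrac1{\sqrt{24}}=\tfrac2\pi\arcsin\tfrac15>\tfrac18 .$$

We obtain $\Phi(5)/6\le N^\omega(12\Gamma)^{1-\omega}\le12\Gamma(N/\Gamma)^{1/8}$. ∎

We can now show that a large overlap between $S_m$ and $U$ has one of two causes. Either many walks visit two nodes of $U$, or the nodes $a_j$ overlap substantially with single nodes of $U$.

**Theorem 1.** *Let the network be static and undirected. Let $\kappa\in\{1,2\}$ and $\Gamma>0$, and suppose $C_1(S_m),C_1(U)\le\Gamma$. For $1\le j\le m$ and $u\in U$, let $\mathcal E_{j,u}\subseteq\mathcal F_j^\kappa$ be pairwise disjoint events such that, on $\mathcal E_{j,u}$, the path visits $u$ during $[0,\kappa]$. Put*

$$M=\sum_{j,u}\mu(\mathcal E_{j,u}),\qquad z_j=\max_u\mu(\mathcal E_{j,u}),\qquad Z=\sum_jz_j .$$

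*Then*

$$(M/\Gamma)^2\le2^{18}(N/\Gamma)^{1/8}+2^{10}(Z/\Gamma)^{1/2}.$$

*Proof.* Write $\xi=(j,q)$ and $\int d\xi=\sum_j\int_0^\infty dq$. For each $\xi$ define

$$y(s)=\mathbf EY_s,\qquad\varphi=\int_0^\infty e^{-s}y(s)\,ds>0,\qquad\rho(u)=\int_0^\kappa\mathbf E\big[Y_sY'_{\kappa-s};\,X\oplus_sX'\in\mathcal E_{j,u}\big]ds .$$

For $R\subseteq U$, put $\rho(R)=\sum_{u\in R}\rho(u)$. Lemma 1 and (3) give

$$\int\rho(U)\,d\xi=M,\qquad\int\varphi^2d\xi=\int_0^\infty e^{-T}C_T(S_m)\,dT\le\Gamma .\tag{5}$$

By the Cauchy–Schwarz inequality,

$$\frac{M^2}{\Gamma}\le\int\frac{\rho(U)^2}{\varphi^2}d\xi=\int\sum_{u\ne u'}\frac{\rho(u)\rho(u')}{\varphi^2}d\xi+\int\sum_u\frac{\rho(u)^2}{\varphi^2}d\xi .\tag{6}$$

We first bound $\rho$, and then bound the two integrals on the right.

*A bound on $\rho$.* For $R\subseteq U$, let

$$y_R(s)=\mathbf E[Y_s;\ \tau_R\le2],\qquad\psi(R)=\int_0^{1/2}y_R(s)\,ds .$$

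Both $y$ and $y_R$ are nonincreasing. If the joined path visits $R$ during $[0,\kappa]$, then $X$ or $X'$ hits $R$ by time $2$. Hence

$$\rho(R)\le2\int_0^\kappa y_R(s)\,y(\kappa-s)\,ds .$$

For $s\le\frac12$ we use $y(\kappa-s)\le y(\frac12)\le\varphi/(1-e^{-1/2})\le3\varphi$. For $s\ge\frac12$ we use $y_R(s)\le2\psi(R)$ and $\int_0^{3/2}y\le e^{3/2}\varphi\le4.5\varphi$. Since also $\psi(R)\le e^{1/2}\varphi$, we get

$$\rho(R)\le24\,\varphi\,\psi(R)\le40\,\varphi^2.\tag{7}$$

*The terms with $u\ne u'$.* Assign each node of $U$ to $U_1$ or $U_2$ by an independent fair coin. The sum $\sum_{u\ne u'}\rho(u)\rho(u')$ is four times the average of $\rho(U_1)\rho(U_2)$. For any fixed partition,

$$\int\psi(U_1)\psi(U_2)\,d\xi\le\int_0^1\!dT\int\!d\xi\int_0^T\!y_{U_1}(s)\,y_{U_2}(T-s)\,ds .$$

Suppose that $X$ hits $U_1$ and $X'$ hits $U_2$ by time $2$, and that $0\le s\le1$. Then $X\oplus_sX'$ visits both sets during $[-2,3]$. By Lemma 1 and stationarity, the last display is therefore at most $\Phi(5)$. By (7) and Lemma 2, the first integral on the right of (6) is at most

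$$4\cdot24^2\cdot72\,\Gamma(N/\Gamma)^{1/8}\le2^{18}\,\Gamma(N/\Gamma)^{1/8}.$$

*The terms with $u=u'$.* For fixed $j$ and $u$, the quantity $\rho(u)$ is nonincreasing in $q$, and its integral over $q$ is at most $z_j$. Thus $\rho(u)\le z_j/q$. Taking the geometric mean with (7) gives $\rho(u)\le\varphi\sqrt{40z_j/q}$. Using (7) once more,

$$\sum_u\frac{\rho(u)^2}{\varphi^2}\le40\max_u\rho(u)\le40^{3/2}\varphi\sqrt{z_j/q}.$$

Let $e_a$ be the coordinate vector of $a_j$. The Feynman–Kac and Sherman–Morrison formulas give

$$\varphi=e_a^T\big(I+L_{S_{j-1}}+q\,e_ae_a^T\big)^{-1}\mathbf 1=\frac{\alpha_j}{1+q\beta_j},$$

where $\alpha_j,\beta_j>0$ do not depend on $q$. Consequently

$$\int_0^\infty\varphi\,q^{-1/2}dq=\frac{\pi\alpha_j}{\sqrt{\beta_j}}=\pi\Big(\int_0^\infty\varphi^2dq\Big)^{1/2}.$$

Sum over $j$, using Cauchy–Schwarz and (5). The second integral on the right of (6) is at most $40^{3/2}\pi\sqrt{Z\Gamma}\le2^{10}\sqrt{Z\Gamma}$. Dividing (6) by $\Gamma$ completes the proof. ∎

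### B. Problem Formulation: Selecting up to $k$ Leaders

The problem is to minimize $\hat f_t(S)$ subject to $|S|\le k$. Let $S^*$ be an optimal set with $|S^*|=k$, and let $\Gamma=G(S^*)>0$. From now on, $a_j$ and $S_j$ are the greedy choices.

We need a quantitative form of supermodularity. Set $\kappa=1$ if $p<2$ and $\kappa=2$ if $p\ge2$. Let $Q_i=\mu(\,\cdot\mid X_1=i)$, so that $\mu=\sum_iQ_i$. In this subsection, "visit" and "avoid" refer to the interval $[0,\kappa]$. Under $Q_i$, the path on this interval consists of $\kappa$ independent walks of length one from $i$. In particular, $Q_i(\text{avoid }S)=h_i(S)^\kappa$.

**Lemma 3.** *For every set $S$ and every list of nodes $v_1,\dots,v_l$, possibly with repetitions,*

$$\sum_rG(v_r\mid S)-G(\{v_1,\dots,v_l\}\mid S)\ge\sum_ih_i(S)^{p-\kappa}\,Q_i(\text{avoid }S,\text{ visit at least two entries of the list}).$$

*Proof.* The terms $g_{ij}^p$ contribute a nonnegative amount to the left side, by supermodularity. Fix $i$, and put $H=h_i(S)^\kappa$ and $\theta=p/\kappa\ge1$. The function $\phi(x)=H^\theta-(H-x)^\theta$ is concave on $[0,H]$ and vanishes at zero.

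Let $x_r$, $x$ and $x'$ be the $Q_i$-probabilities of avoiding $S$ while visiting, respectively, $v_r$, at least one entry, and at least two entries. Then $x_r\le x\le H$ and $\sum_rx_r\ge x+x'$. If $x=0$, node $i$ contributes zero to both sides. Otherwise concavity shows that $h_i^p$ contributes

$$\sum_r\phi(x_r)-\phi(x)\ge x'\,\frac{\phi(x)}{x}\ge x'\,\frac{\phi(H)}{H}=x'\,h_i(S)^{p-\kappa}.\qquad∎$$

The next lemma describes a nearly tight greedy run. It uses only the monotonicity and submodularity of $G$.

**Lemma 4.** *Let $0<\zeta\le1/11$, and suppose that $G(S_k)<(1-1/e+\zeta^2)\Gamma$. Then there are indices $0\le j_0\le m<k$ such that:*

1. *$G(S_{j_0})\le3\zeta\Gamma$ and $G(S_m)\ge\Gamma/2$;*
2. *$G(S_m\mid S^*)\le3\zeta\Gamma$;*
3. *$\sum_{u\in S^*}G(u\mid S_{j_0})-G(S^*\mid S_{j_0})\le3\zeta\Gamma$;*
4. *$\sum_{j_0<j\le m}\max_{u\in S^*}\big[G(u\mid S_{j-1})-G(u\mid S_j)\big]\le7\zeta\Gamma$.*

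*Proof.* Put $\Delta_j=\Gamma-G(S_j)$. For $0\le j<k$, put $\gamma_j=G(a_{j+1}\mid S_j)$, which is nonincreasing in $j$. Define the nonnegative quantities

$$A_j=G(S_j\mid S^*),\quad B_j=\sum_{u\in S^*}G(u\mid S_j)-G(S^*\mid S_j),\quad D_j=\sum_{u\in S^*}\big(\gamma_j-G(u\mid S_j)\big).$$

Their sum is $s_j=k\gamma_j-\Delta_j$. Therefore $\Delta_{j+1}=(1-1/k)\Delta_j-s_j/k$. Since $(1-1/k)^{k-1}\ge1/e$,

$$\Big(\frac1e-\zeta^2\Big)\Gamma<\Delta_k\le\Big(1-\frac1k\Big)^k\Gamma-\frac1{ek}\sum_{j<k}s_j .$$

Now $(1-1/k)^k\le e^{-1}(1-\frac1{4k})$. It follows that $\sum_js_j\le3\zeta^2k\Gamma$ and that $\zeta k\ge1/(4e\zeta)\ge1$.

Let $b=\lceil\zeta k\rceil\le2\zeta k$. Some residue class modulo $b$, consisting of indices $j_0<j_1<\dots<j_d=m$ in $\{0,\dots,k-1\}$, satisfies

$$\sum_rs_{j_r}\le3\zeta^2k\Gamma/b\le3\zeta\Gamma .\tag{8}$$

This proves items 2 and 3.

We have $j_0<b$ and $k\gamma_j\le\Gamma+s_j$, so $G(S_{j_0})\le(2\zeta+3\zeta^2)\Gamma\le3\zeta\Gamma$. We also have $m\ge k-b\ge0.8k$, so $\Delta_m\le e^{-0.8}\Gamma\le\Gamma/2$. This proves item 1.

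For item 4, consider the $b$ steps with $j_{r-1}<j\le j_r$. Let $R\subseteq S^*$ contain one maximizer for each step, so that $|R|\le b$. Every bracket in item 4 is nonnegative. These steps therefore contribute at most

$$\sum_{u\in R}\big[G(u\mid S_{j_{r-1}})-G(u\mid S_{j_r})\big]\le b\,(\gamma_{j_{r-1}}-\gamma_{j_r})+D_{j_r}.$$

Sum over $r$ and use (8). The total is at most $b\gamma_{j_0}+3\zeta\Gamma$. This is at most $7\zeta\Gamma$, because $\gamma_{j_0}\le(\Gamma+s_{j_0})/k\le2\Gamma/k$. ∎

Combining these lemmas with Theorem 1 gives the main result.

**Theorem 2.** *Let $1\le p<\infty$ and $\epsilon_p=2^{-480}p^{-64}$. On every static undirected network, for every $t>0$ and every $k$, Select-$k$-leaders returns a set with $G(S_k)\ge(1-1/e+\epsilon_p)\,G(S^*)$. Equivalently,*

$$\hat f_t(S_k)\le\Big(1-\frac1e+\epsilon_p\Big)\hat f_t(S^*)+\Big(\frac1e-\epsilon_p\Big)\hat f_t(\emptyset).$$

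*Proof.* Suppose not. Put $\zeta=\sqrt{\epsilon_p}=2^{-240}p^{-32}$, and take $j_0$ and $m$ from Lemma 4. We apply Theorem 1 with $U=S^*$. By (4), both $C_1(S_m)$ and $C_1(U)$ are at most $\Gamma$. We will also use

$$C_\kappa(S_{j_0})\le2C_1(S_{j_0})\le6\zeta\Gamma .\tag{9}$$

Call node $i$ *fresh for $S$* if $h_i(S)\ge1-\frac1{2p}$. In that case $h_i(S)^p\ge\frac12$, by Bernoulli's inequality. Let $\mathcal E_{j,u}$ be the event that $\mathcal F_j^\kappa$ occurs, that $X_1$ is fresh for $S_{j-1}$, and that $u$ is the lowest-numbered node of $U$ visited. These events satisfy the hypotheses of Theorem 1.

*Upper bound on $Z$.* Lemma 3, applied to the list $(a_j,u)$, gives

$$\mu(\mathcal E_{j,u})\le2\big[G(u\mid S_{j-1})-G(u\mid S_j)\big].$$

Use this and item 4 of Lemma 4 for $j>j_0$, and use (9) for $j\le j_0$. We get $Z\le20\zeta\Gamma$.

*Upper bound on $N$.* A node that is not fresh for $S_{j_0}$ has $1-h_i(S_{j_0})^p\ge1-e^{-1/2}>\frac13$. By (4) and item 1, there are at most $9\zeta\Gamma$ such nodes. So the paths for which $X_1$ is such a node have measure at most $9\zeta\Gamma$.

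The paths that visit $S_{j_0}$ have measure at most $6\zeta\Gamma$, by (9). The remaining paths that visit two nodes of $U$ have measure at most $6\zeta\Gamma$, by Lemma 3 and item 3. Hence $N\le21\zeta\Gamma$.

*Lower bound on $M$.* For each $i$, let $m_i$ be the largest $j\le m$ such that $i$ is fresh for $S_{j-1}$. It exists because every node is fresh for $\emptyset$. Then

$$M=\sum_iM_i,\qquad M_i=Q_i(\text{visit both }S_{m_i}\text{ and }U).$$

Put $x_i=1-h_i(S_{m_i})$. Either $m_i=m$ or $x_i>\frac1{2p}$. In both cases $x_i\ge(1-h_i(S_m)^p)/(2p)$. By (4) and item 1,

$$\sum_ix_i\ge\frac{\Gamma}{8p}.$$

Put $n_i=h_i(U)-h_i(U\cup S_m)$. Looking only at the interval $[0,1]$ gives $M_i\ge x_i-n_i$. Moreover, item 2 gives

$$\sum_ih_i(U)^{p-1}n_i\le\sum_i\big[h_i(U)^p-h_i(U\cup S_m)^p\big]\le3\zeta\Gamma .\tag{10}$$

Suppose first that $p<2$. At most $2\Gamma$ nodes have $h_i(U)<\frac1{128}$, since $C_1(U)\le\Gamma$. Each of them has $n_i<\frac1{128}$. Every other node has $h_i(U)^{p-1}\ge\frac1{128}$. By (10),

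$$M\ge\frac\Gamma{16}-\frac\Gamma{64}-384\zeta\Gamma\ge\frac\Gamma{32}.$$

Suppose next that $p\ge2$. If $i$ is not fresh for $U$, then the independence of the two halves of the path gives $M_i\ge x_i/(2p)$. If $i$ is fresh for $U$, then $M_i\ge\max\{0,\,x_i-2h_i(U)^{p-1}n_i\}$. In both cases

$$M_i\ge\frac{x_i-2h_i(U)^{p-1}n_i}{2p}.$$

By (10), $M\ge\frac1{2p}\big(\frac1{8p}-6\zeta\big)\Gamma$.

Thus $M\ge\Gamma/(32p^2)$ for every $p$. Theorem 1 now yields

$$2^{-10}p^{-4}\le2^{18}(21\zeta)^{1/8}+2^{10}(20\zeta)^{1/2}<2^{-11}p^{-4}+2^{-100}p^{-4},$$

which is a contradiction. ∎

The theorem also applies to an exact error, rather than an upper bound. For $S\neq\emptyset$, the maximum of $f_t(S)^p$ over $\mathbf x(0)\in[0,1]^n$ is $\sum_ih_i(S)^p$. It is attained with the leaders at $0$ and the followers at $1$. The proof uses the terms $g_{ij}^p$ only through their monotonicity, their supermodularity and (4), so it remains valid when they are deleted.

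The surplus cannot be made independent of $p$. The following result is proved in the appendix.

**Proposition 1.** *There is an absolute constant $c'$ such that, for every $p$, some static undirected instance has $G(S_k)\le(1-1/e+c'p^{-1/4})\,G(S^*)$.*

### C. Comparison with the Worst Single Leader

Theorem 4 of [1] states (1) with $f_{\max}=\max_v\hat f_t(\{v\})$ in place of $\hat f_t(\emptyset)$. Its proof applies the greedy bound to $f_{\max}-\hat f_t$, which is negative at the empty set. That form can fail for small $k$.

For example, take $p=1$ and $k=2$. Use two cliques of $\nu$ nodes each, with internal weights $\nu$, and one further node joined to all others with weight $1$. Choose $t$ with $e^{-t/2}=0.49$. As $\nu\to\infty$, the value $\hat f_t/(2\nu)$ tends to $0.4802$ for the extra node and to $0.49$ for a clique node. The greedy algorithm takes the extra node and ends at $0.2401$. One leader in each clique achieves $0$, and $0.49/e<0.2401$.

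For large $k$, the printed form holds on undirected networks with an improved constant.

**Theorem 3.** *For each $p$ there is a constant $k_p$ such that, on every static undirected network, for every $t>0$ and every $k\ge k_p$,*

$$\hat f_t(S_k)\le\Big(1-\frac1e+\frac{\epsilon_p}2\Big)\hat f_t(S^*)+\Big(\frac1e-\frac{\epsilon_p}2\Big)f_{\max}.$$

The proof is in the appendix. For $k<k_p$, exhaustive search achieves the same inequality. For fixed $p$, it is therefore achievable for all $k$ with polynomially many evaluations of $\hat f_t$, although the degree $k_p$ is very large.

## V. Leader Selection in Directed and Time-Varying Networks

We now show that Theorem 2 fails if either of its assumptions on the network is removed.

### A. Directed Networks

In a directed network, the past and the future of a walk at a greedy leader can have different laws. This lets us reproduce the classical tight example for the greedy algorithm.

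**Theorem 4.** *For every $p$ and every $\delta>0$, there is a static, strongly connected directed instance with $G(S_k)\le(1-1/e+\delta)\,G(S^*)$.*

*Proof.* Fix $k\ge3$, and put $\beta=1+1/k$ and $y_j=(1-\beta/k)^{j/p}$. Take groups $V_1,\dots,V_k$ of $\nu$ nodes each, hubs $u_1,\dots,u_k$, relays $a_1,\dots,a_k$, and $\nu$ sinks. Sinks have no outgoing edges, and all other nodes have total outgoing weight one.

A walk moves from $V_l$ to $u_l$. From $u_l$ it moves to $a_j$ with probability $y_{j-1}-y_j$, and to a uniformly random sink with probability $y_k$. From a relay it moves to a uniformly random sink.

Let $\eta_l(S)$ be the probability that a walk from $V_l$ avoids the hubs and relays in $S$. In the limit $t\to\infty$, a group node has $\sum_jg_{ij}^p\le\nu^{1-p}$. Leaders placed in groups or at sinks change $G$ by an amount bounded independently of $\nu$. Hence, for $|S|\le k$,

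$$G(S)=\chi\nu\sum_l\big(1-\eta_l(S)^p\big)+o(\nu),$$

where $\chi=2$ if $p=1$ and $\chi=1$ otherwise.

After $a_1,\dots,a_j$ are chosen, a hub gains $\chi\nu y_j^p$ to leading order. The relay $a_{j+1}$ gains $\beta\chi\nu y_j^p$. Later relays gain strictly less than $a_{j+1}$, because $y_{r-1}-y_r$ is strictly decreasing in $r$. For large $\nu$, the algorithm therefore selects the relays.

Its gain divided by that of the hubs tends to $1-(1-\beta/k)^k$, which tends to $1-1/e$ as $k\to\infty$. All comparisons are strict. They persist for a large finite $t$, and after adding small weights that make the graph strongly connected. ∎

### B. Switching Networks

For a known switching sequence of topologies, define $h_i$, $g_{ij}$ and $\hat f_t$ using the corresponding time-inhomogeneous walk. Then $\hat f_t$ is still supermodular [1, Thm. 6], so (1) holds. Here the constant is optimal among all efficient algorithms.

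**Theorem 5.** *Fix $p$ and $\delta>0$. It is NP-hard to find a set $S$ of at most $k$ leaders with $G(S)\ge(1-1/e+\delta)\,G(S^*)$ in switching networks, even if every topology is connected and undirected.*

*Proof.* Maximum $k$-coverage is NP-hard to approximate within $1-1/e+\delta'$ for every $\delta'>0$ [4]. Take an instance with elements $1,\dots,r$ and $s$ sets, in which each element lies in some set. Create one node for each set, and a group $V_l$ of $\nu=(rs)^2$ nodes for each element $l$. Let $K_l$ consist of $V_l$ and the sets containing $l$.

Put $t=r$. During the $l$-th unit interval, give weight $n^3$ to pairs inside $K_l$ and weight $n^{-3}$ to all other pairs. A walk uses an edge of the small weight with probability at most $1/n$.

If it does not, a walk from $V_l$ stays still until the $l$-th interval. Up to exponentially small error, it then visits all of $K_l$ and finishes the interval uniformly distributed on $K_l$. If it finishes in $V_l$, it remains where it is.

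Thus a node of $V_l$ contributes $O(s/\nu)$ to $\hat f_t(S)$ if $S$ meets $K_l$, and $1+\nu^{1-p}+O(s/\nu)$ otherwise. It follows that

$$G(S)=(\nu+\nu^{2-p})\,\big|\{l:S\cap K_l\ne\emptyset\}\big|+O(rs),$$

and the error term is $o(\nu)$. A leader in $V_l$ can be replaced by a set containing $l$ without reducing the count. The assumed guarantee would therefore approximate maximum coverage within $1-1/e+\delta/2$ on all large instances. ∎

## VI. Conclusion

On static undirected networks, greedy leader selection beats $1-1/e$ by a margin that depends only on $p$. The worst-case margin lies between constant multiples of $p^{-64}$ and $p^{-1/4}$. It vanishes for the greedy algorithm on directed networks, and for every polynomial-time algorithm on switching networks unless P = NP.

Two questions remain open. The first is the true size of the margin, especially for $p=1$ and $p=2$. The second is whether some other polynomial-time algorithm beats $1-1/e$ on static directed networks for fixed $p$.

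## References

[1] A. Clark, B. Alomair, L. Bushnell and R. Poovendran, "Minimizing convergence error in multi-agent systems via leader selection: A supermodular optimization approach," arXiv:1306.4949, 2013.

[2] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[3] S. Dutta, B. Gharesifard and S. L. Smith, "Submodular optimization with applications to decision and control," arXiv:2606.10192, 2026.

[4] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM*, vol. 45, 1998.

[5] R.-H. Li, J. X. Yu, X. Huang and H. Cheng, "Random-walk domination in large graphs: Problem definitions and fast solutions," arXiv:1302.4546, 2013.

[6] C. Mavroforakis, M. Mathioudakis and A. Gionis, "Absorbing random-walk centrality: Theory and algorithms," arXiv:1509.02533, 2015.

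[7] H. Xia, W. Xu, Z. Zhang and Z. Zhang, "Means of hitting times for random walks on graphs: Connections, computation, and optimization," arXiv:2412.11160, 2024.

[8] M. Conforti and G. Cornuéjols, "Submodular set functions, matroids and the greedy algorithm," *Discrete Applied Mathematics*, vol. 7, 1984.

[9] F. Y. Hunt, "Finding optimal sinks for random walkers in a network," arXiv:1704.02365, 2017.

[10] S. Khanna and B. Lucier, "Influence maximization in undirected networks," *ACM-SIAM Symposium on Discrete Algorithms*, 2014.

[11] G. Schoenebeck, B. Tao and F.-Y. Yu, "Limitations of greed: Influence maximization in undirected networks re-visited," arXiv:2002.11679, 2020.

[12] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[13] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

## Appendix

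This appendix contains the proofs of Proposition 1 and Theorem 3.

*Proof of Proposition 1.* We may assume that $p$ is large. Let $k=\lfloor c_0p^{1/4}\rfloor$ for a small absolute constant $c_0$, and put $\beta=1+1/k$ and $t=p^{-3/4}$. Define

$$w_j=\tfrac\beta k\big(1-\tfrac\beta k\big)^{j-1}\quad(1\le j\le k),\qquad w_{k+1}=\big(1-\tfrac\beta k\big)^k .$$

Take nodes $u_1,\dots,u_k$ and $a_1,\dots,a_k$. For $l\le k$ and $j\le k+1$, take a group $V_{l,j}$ of $\lfloor\nu w_j\rfloor$ nodes. Join each node of $V_{l,j}$ with unit weight to $u_l$, and also to $a_j$ if $j\le k$. Below, $o(1)$ refers to $\nu\to\infty$.

Let $|S|\le k$, and let $i\notin S$ be a group node. Group nodes are left at a rate between $1$ and $2$. A walk therefore departs from group nodes twice by time $t$ with probability at most $2t^2$. Its first return to the groups lands on any given node with probability $o(1)$. This gives three estimates.

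- If $i$ has no neighbor in $S$, then $h_i^p\ge1-2pt^2-o(1)$.
- If $i$ has a neighbor in $S$, then $h_i\le1-t/2$.
- In both cases $g_{ii}\le e^{-t}+2t^2+o(1)$, and $g_{ij}\le2t$ for $j\ne i$. Hence $\sum_jg_{ij}^p\le(1-t/2)^{p-1}$.

For large $\nu$, it follows that $G(S)$ equals the number of group nodes adjacent to $S$, up to an error $O(k\nu p^{-1/2})$.

After $a_1,\dots,a_j$ are chosen, each $u_l$ covers $\nu(1-\beta/k)^j$ new nodes, up to rounding. The node $a_{j+1}$ covers $\beta$ times as many, and each later $a_r$ covers at most $1-\beta/k$ times as many as $a_{j+1}$. These margins have order $\nu/k$, which exceeds the error when $c_0$ is small.

The algorithm therefore selects $a_1,\dots,a_k$. Compared with $\{u_1,\dots,u_k\}$, its ratio is

$$1-(1-\beta/k)^k+O(p^{-1/2})=1-1/e+O(p^{-1/4}).\qquad∎$$

*Proof of Theorem 3.* Put $\epsilon=\epsilon_p$, $\beta=\epsilon/(2p)$, $r=\lceil12800/\beta\rceil$ and $k_p=3r+1$. Let $\Gamma=G(S^*)$.

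Suppose first that $\min_vG(\{v\})\le\epsilon\Gamma$. Then $f_{\max}-\hat f_t(S^*)\ge(1-\epsilon)\Gamma$. The claim follows from Theorem 2, since $1/e-\epsilon\le(1/e-\epsilon/2)(1-\epsilon)$.

Otherwise, (4) gives $C_t(\{v\})\ge\beta C_t(R)$ for every node $v$ and every set $R$ with $|R|\le k$. We will show that $\hat f_t(S_k)\le f_{\max}/4$, which implies the claim.

Let $t_*$ satisfy $\min_vC_{t_*}(\{v\})=n/2$. It exists by continuity, since $n\ge3$. Put $T=\min\{t,t_*\}$. In either case,

$$C_T(\{v\})\ge\beta C_T(R)\quad\text{for all }v\text{ and }|R|\le k,\qquad\min_vC_T(\{v\})\le n/2 .\tag{11}$$

Define the nondecreasing submodular function

$$\bar C(R)=\int_0^\infty e^{-s}C_{sT}(R)\,ds=n-\mathbf 1^TK_R\mathbf 1,\qquad K_R=(I+TL_R)^{-1}.$$

Let $R$ be obtained by $r$ greedy steps for $\bar C$. For $v\notin R$, the Schur complement formula, (3) and (11) give

$$\frac{(K_R\mathbf 1)_v^2}{(K_R)_{vv}}=\bar C(R\cup\{v\})-\bar C(R)\le\frac{\bar C(R)}r\le\frac{2\,\bar C(\{v\})}{\beta r}.$$

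Since $K_\emptyset\mathbf 1=\mathbf 1$, the same formula gives $\bar C(\{v\})=1/(K_\emptyset)_{vv}\le1/(K_R)_{vv}$. Hence $(K_R\mathbf 1)_v\le\sqrt{2/(\beta r)}\le1/80$. On the other hand,

$$(K_R\mathbf 1)_v=\int_0^\infty e^{-s}P_v(\tau_R>sT)\,ds\ge\tfrac12P_v(\tau_R>T).$$

So $P_v(\tau_R>T)\le1/40$ for every $v$. With $d=\lfloor t/T\rfloor\ge1$, the Markov property gives

$$\hat f_t(R)\le2n\,40^{-dp}.$$

Now take $v$ with $C_T(\{v\})\le n/2$. By (2) and Jensen's inequality,

$$\frac1n\sum_ih_i(\{v\})\ge\Big(1-\frac{C_T(\{v\})}n\Big)^{t/T}\ge2^{-t/T}\ge4^{-d}.$$

Applying Jensen's inequality again gives $f_{\max}\ge n4^{-dp}$. Therefore $\hat f_t(R)\le f_{\max}/5$.

Finally, supermodularity and the greedy choice give

$$\hat f_t(S_{j+1})-\hat f_t(R)\le(1-1/r)\big(\hat f_t(S_j)-\hat f_t(R)\big).$$

Starting from $\hat f_t(S_1)\le f_{\max}$ and using $k-1\ge3r$, we obtain

$$\hat f_t(S_k)\le\big(\tfrac15+e^{-3}\big)f_{\max}\le\tfrac14f_{\max}.\qquad∎$$
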